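# Polyhedral approximation of an arbitrary convex body with a bounded number of new facets per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Efremov and Kamenev showed that a Hausdorff method adds a bounded number of facets per iteration if the approximated convex body has a twice continuously differentiable boundary with positive curvatures. We give a different, deterministic method that has this property for every convex body in $\mathbf R^d$, at every iteration, with a bound depending only on $d$. Its vertices lie inside the body. Its total number of faces and its number of support function calculations both have the optimal worst-case order. For Hausdorff methods, we remove the curvatures from the asymptotic bound of Efremov and Kamenev, and we extend boundedness to bodies with the engulfing property. We also show that, for $d\ge5$, the Estimation Refinement method can exceed the optimal order of the number of facets on a nonsmooth body.

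**Keywords** Multicriteria optimization · Polyhedral approximation · Hausdorff methods · Estimation refinement method · Combinatorial complexity

## 1 Introduction

In the Interactive Decision Maps technique, the feasible criterion set of a convex multiobjective problem is replaced by a polytope, whose slices are shown to the decision maker, see Lotov et al. (2004). Two quantities govern the cost. Each calculation of the support function is an optimization problem, and the work needed to draw a slice grows with the number of facets.

The usual tool is the Estimation Refinement (ER) method of Bushenkov and Lotov (1982). It is one of the Hausdorff methods of Kamenev (1992), which add one vertex at a time and use a number of vertices of optimal order. For related sandwiching algorithms, see Lammel and Küfer (2023). For $d\ge4$, however, a polytope may have far more facets than vertices. The main theorem of Efremov and Kamenev (2009) says that this does not happen for smooth bodies with positive curvatures: the number of facets grows by a bounded amount per iteration. Their bound is asymptotic and depends on the ratio of the extreme curvatures. The general case is treated in full in Efremov and Kamenev (2011), and the ball is studied further by Kamenev (2015) and Efremov (2019).

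Feasible criterion sets are seldom smooth. For an arbitrary convex body of unit diameter, accuracy $\varepsilon$ can be reached with $O(\varepsilon^{-(d-1)/2})$ facets (Dudley 1974) or with as many vertices (Bronshteyn and Ivanov 1975). The result closest to ours is due to Arya et al. (2022). They proved that, for each small $\varepsilon$, there exists an approximating polytope with $O(\varepsilon^{-(d-1)/2})$ faces of all dimensions. They asked how to compute such a polytope efficiently, together with its whole combinatorial description.

Here we obtain the conclusions of Efremov and Kamenev for all convex bodies, by a new method. It adds one point per iteration, creates a bounded number of facets each time, and uses numbers of faces and of support function calculations of optimal order. The construction also answers the computational question just mentioned. We borrow the idea of arranging points in layers according to the volumes of their Macbeath regions from Arya et al. (2017a, 2022). Exploring a body through overlapping Macbeath regions is also known, see Arya et al. (2017b) and Abdelkader and Mount (2026). What we add is a way to move the layers one point at a time while all vertex degrees stay bounded, and a way to find each point with a bounded number of calculations.

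Section 2 describes the approximation schemes. Section 3 contains the main theorem, two improvements of the known estimate for Hausdorff methods, and an example showing that ER cannot replace the new method. Section 4 discusses the limits of these results.

## 2 Iterative approximation of the feasible criterion set

### 2.1 The approximation problem

Let $\mathcal C$ be the class of compact convex bodies in $\mathbf R^d$, $d\ge2$. Let $\mathcal C^2$ consist of those with twice continuously differentiable boundary and positive principal curvatures. Write $B$ for the Euclidean unit ball, $\delta$ for the Hausdorff metric and $g(u,C)$ for the support function. A *calculation* of the support function takes $u$ and returns $g(u,C)$ together with a point where it is attained. For a fixed body $C$, put
$$h_u(x):=g(u,C)-\langle u,x\rangle .$$

Approximating polytopes are $d$-dimensional. Denote by $m^t(P)$, $m^f(P)$ and $m(P)$ the numbers of vertices, facets and all nonempty faces of $P$. Let $\deg P$ be the largest number of edges at a vertex.

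### 2.2 Filling methods, Hausdorff methods and ER

All methods below construct polytopes $P^{n+1}=\operatorname{conv}(P^n\cup\{p_n\})\subset C$. In a *filling* method, $p_n$ may be any point of $C$, see Kamenev and Pospelov (2012). In an *augmentation* method, all vertices lie on $\partial C$. Put $\delta_n:=\delta(P^n,C)$. An augmentation sequence is an $H(\gamma,C)$-*sequence*, $0<\gamma\le1$, if $\delta(P^n,P^{n+1})\ge\gamma\delta_n$ for all $n$. Compactness of $C$ then gives $\delta_n\to0$. Methods that generate such sequences are called *Hausdorff*.

**The ER method.** Among the unit outer facet normals of $P^n$, choose $u$ with the largest gap $\Delta=g(u,C)-g(u,P^n)$. Take for $p_n$ a point of $C$ where $g(u,C)$ is attained. We omit the stopping rule.

If $r_1B\subset P^0$ and $C\subset r_2B$, then $C\subset(1+\Delta/r_1)P^n$. Hence ER is Hausdorff with $\gamma=r_1/r_2$.

Let $s(n)$ be the number of calculations made by the time $P^n$ is constructed. Let $f(n):=m^f(P^{n+1})-m^f(P^n)$, and let $f^+(n)$ count the facets of $P^{n+1}$ that are not facets of $P^n$. Then
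$$m(P)\le 2^{\deg P}m^t(P),\qquad f(n)\le f^+(n)\le2\binom{\deg P^{n+1}}{\lfloor (d-1)/2\rfloor}.\tag{1}$$
The first inequality holds because a face is determined by its edges at one of its vertices. For the last one, note that every new facet contains $p_n$, and apply the Upper Bound Theorem (McMullen 1970) to the vertex figure at $p_n$. By that theorem, a $k$-polytope with $N$ vertices has at most $2\binom N{\lfloor k/2\rfloor}$ facets.

## 3 Optimal estimates for the numbers of facets and calculations

### 3.1 Known estimates for Hausdorff methods

For $C\in\mathcal C^2$, the least error of an inscribed polytope with $N$ vertices is asymptotic to $A(C)N^{-2/(d-1)}$, where $A(C)>0$ (Schneider 1981; Gruber 1993). Efremov and Kamenev (2002) proved that $H(\gamma,C)$-sequences lose only a factor depending on $\gamma$:
$$\limsup_{n\to\infty}\delta_n\,[m^t(P^n)]^{2/(d-1)}\le c(\gamma)A(C).\tag{2}$$
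Put $\tau:=1-\sqrt{1-\gamma}$, and let $k_{\max}$ and $k_{\min}$ be the extreme principal curvatures. Theorem 1 of Efremov and Kamenev (2009) states that
$$\limsup_{n\to\infty}f(n)\le\binom{6^{d-1}\tau^{(1-d)/2}(k_{\max}/k_{\min})^{5(d-1)/2}}{d-1}.\tag{3}$$

### 3.2 Main result for arbitrary convex bodies

**Theorem 1** *For every $d\ge2$ there are a constant $c_d$ and a deterministic filling method, which accesses the body only through support function calculations, such that for every $C\in\mathcal C$ and every $n\ge0$*
$$\deg P^n\le c_d,\qquad f^+(n)\le c_d,$$
$$\delta(P^n,C)\,\big[n+m(P^n)+s(n)\big]^{2/(d-1)}\le c_d\operatorname{diam}C .$$

The exponent is optimal already for the unit ball. For vertices and facets this is classical. For calculations, suppose that the directions used miss a spherical cap of radius $r$. Then a cap of height of order $r^2$ can be cut from the ball without changing any answer, and $P^n$ must lie in the remaining body.

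In the next statement $d$ is fixed. Real arithmetic, comparisons, integer parts, exponentials and logarithms have unit cost.

**Corollary 1** *Let $C\in\mathcal C$ and $0<\varepsilon\le1/2$. A polytope $P\subset C$ with $\delta(P,C)\le\varepsilon\operatorname{diam}C$ and $m(P)=O(\varepsilon^{-(d-1)/2})$ can be computed, together with its face lattice,*

(a) *by $O(\varepsilon^{-(d-1)/2})$ calculations and $O(\varepsilon^{-(d-1)/2}\ln(1/\varepsilon))$ other operations;*

(b) *by $O(N\ln(1/\varepsilon)+\varepsilon^{-(d-1)/2-\alpha})$ operations in total, for any fixed $\alpha>0$, if $C$ is the convex hull of $N$ given points.*

The plan of the proof is as follows. We compute interior points that are evenly spaced in a metric adapted to $C$. We pull each point towards the centre by an amount that forces all edges of the convex hull to be short in this metric. The iterations then release the points gradually.

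We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

#### 3.2.1 Local geometry of the body

For $i=1,\dots,d$, choose a unit vector $u_i$ orthogonal to $v_1,\dots,v_{i-1}$, find support points $x_i^\pm$ in the directions $\pm u_i$, and put $v_i=x_i^+-x_i^-$. The body contains the parallelepiped $\frac1d\sum_i[x_i^-,x_i^+]$. Take its centre as the origin. Since $\langle u_i,v_i\rangle$ is the width of $C$ in the direction $u_i$, a point $\sum t_iv_i\in C$ satisfies $|t_i|\le1+\sum_{l>i}|t_l|$. Thus $|t_i|\le2^{d-i}$. After $2d$ calculations and an affine change of coordinates, we may therefore assume that
$$\kappa^{-1}B\subset C\subset B,\qquad\kappa=d\,2^{d+1}.\tag{4}$$

For $x,y\in\operatorname{int}C$ define
$$Q_y:=\{u:h_u(y)\le1\},\qquad V(y):=\operatorname{vol}Q_y,\qquad L(y):=\ln V(y),$$
$$w(y):=\min_{|u|=1}h_u(y),\qquad\|z\|_y:=\max_{u\in Q_y}|\langle u,z\rangle|,\qquad\rho(x,y):=\max_{|u|=1}\Big|\ln\frac{h_u(x)}{h_u(y)}\Big|.$$
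These objects are standard. The set $Q_y$ is the polar of $C-y$, and $L$ is the universal barrier of Nesterov and Nemirovskii (1994). The number $w(y)\le1$ is the distance to $\partial C$, and $\rho$ is a metric of Hilbert type. The unit ball of $\|\cdot\|_y$, translated to $y$, is the Macbeath region of $y$.

The definitions give $\|x-y\|_y=\max_{|u|=1}|h_u(x)/h_u(y)-1|$ and the following facts.

- **(F1)** If $\rho(x,y)\le r$, then $\|x-y\|_y\le e^r-1$. The values of $w$, of $V^{1/d}$ and of the local norms at $x$ and $y$ differ by factors of at most $e^r$.
- **(F2)** If $x\in\mathbf R^d$ and $\|x-y\|_y\le1/2$, then $x\in\operatorname{int}C$ and $\rho(x,y)\le2\|x-y\|_y$.
- **(F3)** $\rho(x,y)\le\ln(1+\max\{\|x-y\|_x,\|x-y\|_y\})$.

The set $Q_y$ contains $B/2$, and its longest vector has length $1/w(y)$. Hence
$$w(y)^{-1}\lesssim V(y)\lesssim w(y)^{-d}.\tag{5}$$
By John's theorem, $q_y+E_y\subset Q_y\subset q_y+dE_y$ for some point $q_y$ and some ellipsoid $E_y$ centred at $0$. As $0\in Q_y$, it follows that
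$$Q_y\subset2dE_y,\qquad g(z,E_y)\le\|z\|_y\le2d\,g(z,E_y).\tag{6}$$
In particular, the unit ball of $\|\cdot\|_y$ has volume $\asymp1/V(y)$.

**Lemma 1** *Let $y\in\operatorname{int}C$, $x\in C$ and $z=y+\lambda(x-y)$ with $0\le\lambda\le1/2$. Then $V(z)\le2^dV(y)$ and $\|z-y\|_yV(z)\lesssim V(y)$.*

*Proof* We have $h_u(z)\ge h_u(y)/2$, so $Q_z\subset2Q_y\subset4dE_y$. For $u\in Q_z$ we also get
$$|\langle u,z-y\rangle|=|h_u(y)-h_u(z)|\le h_u(z)\le1.$$
For $z\ne y$, the part of $4dE_y$ in this slab has volume $\lesssim\operatorname{vol}E_y/g(z-y,E_y)$. Now use (6). □

Call a set $Y\subset\operatorname{int}C$ *sparse* if the number of its points in any $\rho$-ball of radius $r$ is bounded in terms of $r$ and $d$. The next lemma is a form of the volume-sensitive bound of Arya et al. (2022, Theorem 4.2). We include a short proof.

**Lemma 2** *If $Y$ is sparse and $r>0$, then*
$$\sum_{y\in Y,\ w(y)\le r}\frac1{V(y)}\lesssim r,\qquad\sum_{y\in Y,\ w(y)\ge r}V(y)\lesssim r^{-d}.$$

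*Proof* For the first sum, consider the sets $\{x:\|x-y\|_y\le1/2\}$, of volume $\asymp1/V(y)$. By (F1) and (F2), they have bounded overlap and lie in $\{x\in C:w(x)\le er\}$. By (4), this set has volume $\lesssim r$.

For the second sum, consider the ellipsoids $q_y+E_y/2\subset r^{-1}B$, of volume $\asymp V(y)$. Suppose that $u$ belongs to the ellipsoids of both $x$ and $y$. Then $u+E_y/2\subset Q_y$, and $\langle u',x-y\rangle\le1$ for all $u'\in Q_y$. By (6),
$$\langle u,x-y\rangle+\|x-y\|_y/(4d)\le1 .$$
Adding the inequality with $x$ and $y$ interchanged gives $\|x-y\|_x+\|x-y\|_y\le8d$. By (F3), these ellipsoids also have bounded overlap. □

#### 3.2.2 Computing the local norms

Put $R=\max\{16d^2,\kappa\}$. A *frame* at $y$ is an upper triangular matrix $T$ with positive diagonal such that $|\xi|/R\le\|T\xi\|_y\le|\xi|$ for all $\xi$. By (4), $\kappa^{-1}I$ is a frame at $0$.

**Lemma 3** *Given a frame at $x$ and a point $y$ with $\rho(x,y)\le1$, one can find a frame at $y$ by $O(1)$ calculations and operations. It suffices to know the required values $h_u(y)$ within a factor of $2$.*

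*Proof* Let $T$ be the given frame. By (F1) and (6),
$$T^\top Q_y\subset eB,\qquad T^\top E_y\supset(2deR)^{-1}B.$$
Take a cubic grid with covering radius at most $(8deR)^{-1}$. Test the $O(1)$ vectors $u$ for which $T^\top u$ is a grid point in $eB$. Let $S$ consist of those whose computed value of $h_u(y)$ is at most $2$. Then $S\subset4Q_y$, and $S$ contains all tested vectors in $Q_y$.

For every $v\in q_y+\frac34E_y$, the set $v+\frac14E_y$ contains a member of $S$. Given $z$, choose its sign so that $\langle q_y,z\rangle\ge0$, and choose $v$ to maximize $\langle v,z\rangle$. We obtain $u\in S$ with $\langle u,z\rangle\ge g(z,E_y)/2$. Thus
$$\|z\|_y/(4d)\le\max_{u\in S}|\langle u,z\rangle|\le4\|z\|_y .$$

Let $U$ be a $d\times d$ matrix with rows from $S$ and with the largest possible $|\det U|$. By Cramer's rule, every member of $S$ is a combination of these rows with coefficients in $[-1,1]$. Therefore
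$$\|z\|_y\le4d^{3/2}|Uz|\le16d^2\|z\|_y .$$
The inverse of the triangular factor in the QR decomposition of $4d^{3/2}U$ is a frame at $y$. □

With a frame $T_y$ we associate the numbers $\ell(y):=-\ln\det T_y$ and $t(y):=1/(100\|T_y^{-1}\|_F)$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\max_{|z|=1}\|z\|_y=1/w(y)$, there is $c_0=c_0(d)$ such that
$$|\ell(y)-L(y)|\le c_0,\qquad w(y)\lesssim t(y)\le w(y)/100.\tag{7}$$
Fix constants, depending only on $d$, by
$$c_1=c_0+3d,\qquad c_2=c_0+c_1+d,\qquad0<\theta\le1/(9c_2).\tag{8}$$
Note that $\theta d\le1/36$.

#### 3.2.3 A net in the interior of the body

Define
$$b(\lambda,\varepsilon):=\frac{\theta\varepsilon}2\exp\Big(-\theta\Big|\lambda+\frac{d+1}2\ln\varepsilon\Big|\Big).$$
Its integral over $\lambda\in\mathbf R$ is $\varepsilon$. The function $\ln b$ is $\theta$-Lipschitz in $\lambda$, and it increases in $\ln\varepsilon$ with slope between $1/2$ and $3/2$.

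Let $\sigma(z)$ be the largest $\varepsilon\in(0,1]$ with $b(L(z),\varepsilon)\le w(z)$. This will be the order of the accuracy at which points near $z$ are needed.

**Lemma 4**

(a) *$w(z)\asymp b(L(z),\sigma(z))$. Moreover, $\sigma(x)\asymp\sigma(z)$ if $\rho(x,z)\le2$.*

(b) *$\sigma(z')\gtrsim\sigma(z)$ for all $z'\in[0,z]$.*

(c) *If $Y$ is sparse, $0<\varepsilon\le1$, and $\sigma(y)\asymp\varepsilon$ on $Y$, then*
$$\sum_{y\in Y}\big(1+\varepsilon/w(y)\big)\lesssim\varepsilon^{-(d-1)/2}.$$

*Proof* (a) If $\sigma(z)<1$, the first relation is an equality. If $\sigma(z)=1$, then (5) gives $w(z)\ge b(L(z),1)\gtrsim w(z)^{\theta d}$. So $w(z)\asymp1$ and $|L(z)|\lesssim1$, and the relation holds again. The second assertion follows from (F1) and the bounds on the slopes of $\ln b$.

(b) Let $z'=(1-\lambda)z$. For unit $u$, (4) gives
$$h_u(z')=(1-\lambda)h_u(z)+\lambda g(u,C)\asymp h_u(z)+\lambda.$$
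Hence $w(z')\asymp w(z)+\lambda$ and $e^{\rho(z,z')}\lesssim1+\lambda/w(z)$. Consequently
$$b(L(z'),\sigma(z))\le e^{\theta d\rho(z,z')}w(z)\lesssim w(z'),$$
which implies (b).

(c) For an integer $k$, consider the points of $Y$ with $k\le L(y)+\frac{d+1}2\ln\varepsilon<k+1$. They satisfy $V\asymp e^k\varepsilon^{-(d+1)/2}$ and, by (a), $w\asymp\varepsilon e^{-\theta|k|}$. By Lemma 2, their number is
$$\lesssim\min\{wV,\ w^{-d}/V\}\lesssim e^{-(1-\theta d)|k|}\,\varepsilon^{-(d-1)/2}.$$
Each contributes $\lesssim e^{\theta|k|}$ to the sum. The series over $k$ converges because $\theta(d+1)<1$. □

**Lemma 5** *One can compute finite sets $Y_0,Y_1,\dots\subset\operatorname{int}C$, with a frame at each point, such that:*

(a) *$Y:=\bigcup_iY_i$ is sparse, and $\sigma(y)\asymp2^{-i}$ on $Y_i$;*

(b) *finding $Y_0,\dots,Y_i$ takes $O(2^{i(d-1)/2})$ calculations;*

(c) *every $z\in\operatorname{int}C$ is a convex combination of points $y\in Y$ with $\rho(y,z)\le2$.*

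*Proof* Put $\eta=1/(64R)$. For a point $y$ with frame $T_y$, let $\omega_\nu$ be the largest integer power of $2$ not exceeding $\eta(T_y)_{\nu\nu}/\sqrt d$. Define the lattice
$$\Lambda_y=\omega_1\mathbf Z\times\dots\times\omega_d\mathbf Z.$$
Every translate $z+\eta T_yB$ meets $\Lambda_y$. Indeed, $T_y$ is triangular, so one can choose $\xi_d,\dots,\xi_1$ in turn, with $|\xi_\nu|\le\eta/\sqrt d$, to make $z+T_y\xi$ a lattice point.

The points of $\Lambda_y\cap(y+\frac12T_yB)$ are the *successors* of $y$. By (F2), they lie within distance $1$ of $y$. Replacing $L(y),w(y)$ by $\ell(y),t(y)$ in the definition of $\sigma(y)$ gives a computable number $\tilde\sigma(y)\asymp\sigma(y)$.

Pass $i$ starts by reaching the origin. A reached point with $\tilde\sigma(y)\ge c'2^{-i}$ is *expanded*, once in this pass, which means that all its successors are reached. A point receives a frame by Lemma 3 when it is first reached, and keeps it in later passes. Let $Y_i$ consist of the points reached in pass $i$ with $\tilde\sigma(y)\le c''2^{-i}$. The constants $c'$ and $c''$ are chosen below.

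We first show that the set of all reached points is sparse. If $x,y$ are reached and $\rho(x,y)\le r+1$, then the triangular matrix $T_y^{-1}T_x$ and its inverse have operator norms at most $Re^{r+1}$. So the corresponding diagonal entries of the two frames are comparable. Hence $\Lambda_x\subset2^{-k}\Lambda_y$ for some integer $k=k(d,r)$. Every reached point other than $0$ is a successor. Thus all reached points within distance $r$ of $y$ belong to
$$2^{-k}\Lambda_y\cap(y+Re^rT_yB).\tag{9}$$
If the coordinates of a point of (9) are chosen from last to first, each has a bounded number of possible values. This proves sparseness, with bounds independent of $c'$ and $c''$.

We have $\sigma(0)\asymp1$, so by Lemma 4(a) all points reached in pass $i$ have $\sigma\gtrsim2^{-i}$. This gives (a). Lemma 4(c), summed over dyadic ranges of $\sigma$, bounds their number by $O(2^{i(d-1)/2})$. So the pass terminates, and (b) holds.

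To prove (c), choose $i$ with $2^{-i-1}<\sigma(z)\le2^{-i}$. By Lemma 4(a,b), a small enough $c'=c'(d)$ ensures that every point reached in pass $i$ within distance $1$ of $[0,z]$ is expanded.

Suppose that $y$ is expanded, $z'\in[0,z]$ and $\rho(y,z')\le8\eta$. Then $\|z'-y\|_y\le16\eta$, so $z'\in y+\frac14T_yB$. Hence all points of $\Lambda_y$ in $z'+\frac14T_yB$ are successors of $y$. One of them, $x$, satisfies $\|x-z'\|_y\le\eta$. By (F1) and (F2), $\rho(x,z')\le4\eta$, so $x$ is expanded too.

Moving from $0$ to $z$ along the segment in steps of $\rho$-length at most $4\eta$, we find an expanded $y$ with $\rho(y,z)\le4\eta$. On each side of any hyperplane through $z$, the ellipsoid $z+\frac14T_yB$ contains a translate of $\eta T_yB$, and hence a successor of $y$. So $z$ lies in the convex hull of the successors of $y$. They are within distance $2$ of $z$, and they belong to $Y_i$ if $c''=c''(d)$ is large enough. □

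#### 3.2.4 Polytopes with short edges

For $\varepsilon=2^{-i}$, $i\ge0$, put
$$a_\varepsilon(\lambda):=\int_{-\infty}^\lambda b(\mu,\varepsilon)\,d\mu.$$
For other $\varepsilon\in(0,1]$, interpolate linearly in $\varepsilon$ between consecutive powers of $2$. Then $a_\varepsilon(\lambda)$ is continuous and strictly increasing in each variable, and $a_\varepsilon(+\infty)=\varepsilon$. Its derivative in $\lambda$ satisfies $a_\varepsilon'(\lambda)\asymp b(\lambda,\varepsilon)$, and $\ln a'_\varepsilon$ is $\theta$-Lipschitz.

Call a function $\varphi$ on $Y$ *$\varepsilon$-admissible* if
$$a_\varepsilon(\ell(y))\le\varphi(y)\le a_\varepsilon(\ell(y))+t(y)\qquad(y\in Y).$$
For such a function, put
$$y^\varphi:=\frac y{1+\varphi(y)},\qquad P_\varphi:=\operatorname{conv}\Big(\{y^\varphi:y\in Y\}\cup\frac1{1+\varepsilon}C\Big).$$

**Lemma 6** *Let $\varphi$ be $\varepsilon$-admissible.*

(a) *$P_\varphi$ is a polytope, and each of its vertices has the form $y^\varphi$.*

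(b) *If $y^\varphi\in\partial P_\varphi$, then $\sigma(y)\asymp\varepsilon$.*

(c) *If $[x^\varphi,y^\varphi]\subset\partial P_\varphi$, then $\rho(x,y)\lesssim1$. Consequently $\deg P_\varphi\lesssim1$.*

*Proof* Write $a=a_\varepsilon$, and let $\Gamma$ be the Minkowski functional of $P_\varphi$. Thus $\Gamma(y)\le1+\varphi(y)$ on $Y$.

Take $z\in\operatorname{int}C$ and put $w=w(z)$. By (4) and (F2), the point $(1+w/2)z$ is within distance $1$ of $z$. By Lemma 5(c), it is a convex combination of points $y\in Y$ with $\rho(y,z)\le3$. These satisfy $\ell(y)\le L(z)+c_1$ and $t(y)\le e^3w/100\le w/4$. Therefore
$$(1+w/2)\Gamma(z)\le1+a(L(z)+c_1)+w/4.$$
Since $w\le1$, this implies the basic inequality
$$\Gamma(z)\le1+a(L(z)+c_1)-w(z)/6.\tag{10}$$

(a) Along any sequence of distinct points of $Y$, sparseness gives $w(y)\to0$. By (5) and (7), $\varphi(y)\to\varepsilon$. So the points $y^\varphi$ accumulate only on $(1+\varepsilon)^{-1}\partial C$, and $P_\varphi$ is compact.

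Let $x\in C$ and $z=(1-\lambda)x$ with small $\lambda>0$. Then $w(z)\ge\lambda/\kappa$, so $L(z)\le d\ln(1/\lambda)+O(1)$. By (10) and the formula for $b$,
$$(1-\lambda)\Gamma(x)\le1+\varepsilon-c\lambda^{\theta d},$$
where $c>0$ does not depend on $\lambda$. As $\theta d<1$, a small $\lambda$ gives $\Gamma(x)<1+\varepsilon$. Thus $(1+\varepsilon)^{-1}C\subset\operatorname{int}P_\varphi$. Only finitely many generating points therefore lie on $\partial P_\varphi$, and (a) follows.

(b) Put $\ell=\ell(y)$ and $w=w(y)$. We have $\Gamma(y)=1+\varphi(y)\ge1+a(\ell)$. Then (10) gives
$$w/6\le a(\ell+c_0+c_1)-a(\ell)\lesssim a'(\ell).$$

For the opposite bound, let $K\ge\kappa$ be a large constant and put $\lambda=Kw$. If $\lambda>1/2$, then $w\gtrsim1\gtrsim a'(\ell)$. Otherwise put $z=(1-\lambda)y$. A unit vector $u$ with $h_u(y)=w$ satisfies $\langle u,y\rangle\ge1/\kappa-w\ge1/(2\kappa)$. Hence $\|z-y\|_y\ge K/(2\kappa)$. By Lemma 1, a large enough $K=K(d)$ gives $L(z)+c_1\le\ell-1$. Now (10) yields
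$$(1-\lambda)(1+a(\ell))\le\Gamma(z)\le1+a(\ell-1).$$
So $a'(\ell)\lesssim a(\ell)-a(\ell-1)\le2\lambda\lesssim w$.

We have shown that $w\asymp b(L(y),\varepsilon)$. By Lemma 4(a), $\sigma(y)\asymp\varepsilon$.

(c) Assume that $\ell:=\ell(y)\le\ell(x)$, and put $z=(x+y)/2$. Some supporting hyperplane $\langle v,\cdot\rangle=1$ of $P_\varphi$ contains $x^\varphi$ and $y^\varphi$. Hence $2\Gamma(z)\ge\langle v,x+y\rangle=2+\varphi(x)+\varphi(y)$. By (10),
$$a(\ell(x))+a(\ell)\le2a(L(z)+c_1).\tag{11}$$
In particular, $L(z)\ge\ell-c_1$. On the other hand, Lemma 1 gives $L(z)+c_1\le\ell+c_2$. Using (11), the Lipschitz bound for $\ln a'$, and $e^{9\theta c_2}<4$, we get
$$a(\ell(x))-a(\ell)\le2c_2e^{\theta c_2}a'(\ell)<8c_2e^{-8\theta c_2}a'(\ell)\le a(\ell+8c_2)-a(\ell).$$
So $\ell(x)<\ell+8c_2$, and both $V(x)$ and $V(y)$ are $\lesssim V(z)$. Lemma 1, applied from each end of $[x,y]$, gives $\|x-y\|_x\lesssim1$ and $\|x-y\|_y\lesssim1$. By (F3), $\rho(x,y)\lesssim1$. The degree bound follows because $Y$ is sparse. □

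#### 3.2.5 The method

By Lemmas 5(a) and 6, there is $c_3=c_3(d)$ such that the sets $W_i:=\bigcup_{|i'-i|\le c_3}Y_{i'}$ satisfy
$$P_\varphi=\operatorname{conv}\{y^\varphi:y\in W_i\}\tag{12}$$
whenever $\varphi$ is $\varepsilon$-admissible and $2^{-i-1}\le\varepsilon\le2^{-i}$. The function
$$\varphi_\varepsilon(y):=t(y)\,\big\lceil a_\varepsilon(\ell(y))/t(y)\big\rceil$$
is $\varepsilon$-admissible. As $\varepsilon$ decreases, it drops from $(k+1)t(y)$ to $kt(y)$ at the moment when $a_\varepsilon(\ell(y))=kt(y)$.

**The layered filling method.** Start with $P^0=P_{\varphi_1}$, found from (12). For $i=0,1,\dots$, carry out the following phase.

*Step 1.* Compute $W_i$ by Lemma 5.

*Step 2.* List the pairs $(y,k)$, with $y\in W_i$ and $k$ a positive integer, for which $a_\varepsilon(\ell(y))=kt(y)$ at some moment $\varepsilon\in[2^{-i-1},2^{-i})$. Sort them by decreasing $\varepsilon$, with ties in any order.

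*Step 3.* For each pair in turn, add the point $y/(1+kt(y))$ to the current polytope. An addition that changes nothing is not counted as an iteration.

*Proof of Theorem 1* Suppose that phase $i$ starts with $P_\varphi$, where $\varphi=\varphi_{2^{-i}}$. When a pair $(y,k)$ with moment $\varepsilon$ is processed, replace $\varphi(y)$ by $kt(y)$. The resulting values on $W_i$, extended by $\varphi_\varepsilon$ outside $W_i$, form an $\varepsilon$-admissible function. This remains true in the case of ties, because both endpoints are allowed in the definition of admissibility.

In (12), exactly one generating point has moved outwards along its ray. The new hull contains the origin, and hence the old position of this point. So the new hull is the polytope produced by Step 3. At the end of the phase, the values on $W_i$ are those of $\varphi_{2^{-i-1}}$, so by (12) the next phase starts as supposed.

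Thus every $P^n$ has the form $P_\varphi$. Lemma 6(c) and (1) bound $\deg P^n$ and $f^+(n)$.

By (7) and Lemma 4(c), both $|W_i|$ and the number of pairs in phase $i$ are at most
$$\sum_{y\in W_i}\big(1+2^{-i}/t(y)\big)\lesssim2^{i(d-1)/2}.$$
Let $P^n$ be produced in phase $i$, taking $i=0$ for $n=0$. Summing over the phases and using (1) and Lemma 5(b), we get
$$n+m(P^n)+s(n)\lesssim2^{i(d-1)/2}.$$
Also $P^n\subset C\subset(1+2^{-i})P^n$. These inclusions survive the return to the original coordinates, with the homothety centred at a point of $C$. Hence $\delta_n\le2^{-i}\operatorname{diam}C$, which completes the proof. □

*Proof of Corollary 1* (a) Take $i$ with $\varepsilon/2<2^{-i}\le\varepsilon$, and let $P=P_\varphi$ with $\varphi=\varphi_{2^{-i}}$. Store the reached points in a balanced tree in lexicographic order. Then $W_i$ is found within the stated bounds.

Suppose that $y^\varphi$ is a vertex. By Lemma 6(c), its neighbours come from points of $W_i$ in a set (9) of bounded size. These are found by $O(1)$ lookups. Their images generate the tangent cone of $P$ at $y^\varphi$, and the neighbours are the farthest images on its extreme rays. Thus all neighbours and all faces at this vertex are found in $O(\ln(1/\varepsilon))$ operations.

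Start from the lexicographically largest point $y^\varphi$, $y\in W_i$, and traverse the graph of $P$. At the two ends of each edge, identify the faces that have the same affine hull. The graph of each face is connected, so this gives the face lattice.

(b) We use Lemma 5 of Arya et al. (2018). For fixed $\alpha'>0$ and accuracy $\xi$, it preprocesses $N$ points in time $O(N\ln(1/\xi)+\xi^{-(d-1)/2-\alpha'})$. Afterwards, for any direction, it finds in time $O(\ln^2(1/\xi))$ two of the points that realize at least $1-\xi$ times the width in that direction.

The normalization (4) costs $O(N)$ operations. After it, such a query gives $g(u,C)$ with error at most $2\xi|u|$. This suffices for Lemma 3 if $\xi\le w(y)/4$. Every point at which a frame is needed has $\sigma(y)\gtrsim\varepsilon$. By Lemma 4(a) and (5),
$$w(y)\gtrsim b(L(y),\varepsilon)\gtrsim\varepsilon^{1+\theta d}w(y)^{\theta d}.$$
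So we may take for $\xi$ a small constant multiple of $\varepsilon^{(1+\theta d)/(1-\theta d)}$. It remains to choose $\alpha'$, and $\theta$ in (8), small enough in terms of $\alpha$ and $d$. The implied constants then depend on $\alpha$ as well. □

### 3.3 Results for Hausdorff methods

We first show that the curvatures can be removed from (3).

**Theorem 2** *Let $C\in\mathcal C^2$, let $\{P^n\}$ be an $H(\gamma,C)$-sequence, and put $D=\lfloor(1+4/\tau)^{d-1}\rfloor$. Then $\deg P^n\le D$ for all large $n$, and*
$$\limsup_{n\to\infty}f^+(n)\le\bar f(d,\gamma):=2\binom D{\lfloor(d-1)/2\rfloor}.$$

Since $\bar f(d,\gamma)\le2(5/\tau)^{(d-1)^2/2}$ and $\binom Nk\ge(N/k)^k$, this bound is smaller than (3) even when $k_{\max}=k_{\min}$. Together with (2), it gives
$$\limsup_{n\to\infty}\delta_n[m^f(P^n)]^{2/(d-1)}\le c(\gamma)\,\bar f(d,\gamma)^{2/(d-1)}A(C),$$
where the body enters only through $A(C)$.

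For unit $u$, call $\operatorname{Cap}(u,r):=\{x\in\partial C:h_u(x)\le r\}$ a cap of height $r$. The body has the *engulfing property* if there is $K$ such that $\operatorname{Cap}(u,r)\subset\operatorname{Cap}(v,Kr)$ whenever $\operatorname{Cap}(u,r)$ and $\operatorname{Cap}(v,r)$ meet. Bodies in $\mathcal C^2$ have this property, and polytopes do not. Bruna et al. (1988) proved it for convex bodies with $C^\infty$ boundary of finite type, meaning that no tangent line has contact of infinite order. This covers every convex body with real-analytic boundary, even if its curvatures vanish somewhere.

**Theorem 3** *Let $C\in\mathcal C$ have the engulfing property, and let $\{P^n\}$ be an $H(\gamma,C)$-sequence. There is $c$, depending only on $C$, $\gamma$ and $m^t(P^0)$, such that $\deg P^n\le c$ and $f^+(n)\le c$ for all $n$. Moreover, $m(P^n)\le c\,m^f(P)$ for every polytope $P\subset C$ with $\delta(P,C)\le\delta_n$.*

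Both proofs follow the packing approach of Efremov and Kamenev (2002, 2009), in metrics adapted to the body. The use of the second fundamental form for this purpose goes back to Schneider (1981).

We need two observations. First, the ends of an edge of $P^n$ lie in a cap of height $\delta_n$, as one sees from a supporting hyperplane through the edge. Second, let $u$ be the unit vector pointing to $p_k$ from the nearest point of $P^k$, and put $\Delta=g(u,C)-g(u,P^k)$. The Hausdorff property gives
$$\gamma\delta_k\le\Delta\le\delta_k,\qquad h_u(p_k)\le\Delta-\gamma\delta_k,\qquad h_u(q)\ge\Delta\quad(q\in P^k).\tag{13}$$

*Proof of Theorem 2* For $p\in\partial C$, let $u(p)$ be the unit outer normal. Let $|z|_p^2$ be half the second fundamental form at $p$, evaluated on the projection of $z$ to the tangent space. Fix $\lambda>1$ with $\tau':=\tau-\lambda+\lambda^{-1}>0$. By Taylor's formula and compactness, there is $r>0$ such that
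$$\lambda^{-1}|x-y|_p\le\sqrt{h_{u(x)}(y)}\le\lambda|x-y|_p$$
whenever $p,x,y\in\partial C$ and $|x-p|,|y-p|\le r$.

The diameters of caps tend to zero uniformly with their height. Choose $N$ so that caps of height $\delta_N$ have diameter at most $r/2$. Let $n>N$ be so large that caps of height $\delta_n$ have diameter less than half the least distance between vertices of $P^N$.

Let $S$ consist of a vertex $p$ of $P^n$ and its neighbours. The first observation gives $|q-p|_p\le2\lambda\sqrt{\delta_n}$ for $q\in S$. At most one point of $S$ is a vertex of $P^N$. Hence, of any two points of $S$, one is $p_k$ with $N\le k<n$ and the other, $q$, lies in $P^k$.

Write $u=u(x)$ in (13). Then $|x-p|\le r$, and the triangle inequality gives
$$|q-p_k|_p\ge\lambda^{-1}\sqrt\Delta-\lambda\sqrt{\Delta-\gamma\delta_k}\ge\tau'\sqrt{\delta_k}\ge\tau'\sqrt{\delta_n}.$$
Here we used that $\sqrt\Delta-\sqrt{\Delta-\gamma\delta_k}$ decreases in $\Delta$ and equals $\tau\sqrt{\delta_k}$ at $\Delta=\delta_k$.

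Comparing volumes in the tangent space, we get $|S|\le(1+4\lambda/\tau')^{d-1}$. For $\lambda$ close to $1$, the integer $|S|$ is therefore at most $D$. Now apply (1). □

*Proof of Theorem 3* After a similarity, $\kappa^{-1}B\subset C\subset B$ for some $\kappa$ depending on $C$. In this proof, implied constants, including those in the definition of sparseness, may depend on $C$, $\gamma$ and $m^t(P^0)$.

Fix $n$. We have $0<\delta_n\le2$. For $x\in C$ put $\hat x=(1-\delta_n/4)x$. Then $h_v(\hat x)\asymp h_v(x)+\delta_n$ for unit $v$.

For $k<n$ and $q\in P^k$, (13) gives $h_u(\hat q)-h_u(\hat p_k)\ge\gamma\delta_k/2$ and $h_u(\hat p_k)\le2\delta_k$. Hence
$$\rho(\hat q,\hat p_k)\ge\ln(1+\gamma/4).$$
By (F1), (F2) and a comparison of volumes in a local norm, the points $\hat p_0,\dots,\hat p_{n-1}$ form a sparse set. It stays sparse when the images of the vertices of $P^0$ are added. So far the engulfing property has not been used.

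Now let $p,q\in\operatorname{Cap}(u,\delta_n)$, and let $v$ be a unit vector. The caps of height $h_v(q)+\delta_n$ in the directions $u$ and $v$ meet at $q$. So $h_v(p)\le K(h_v(q)+\delta_n)$. By symmetry, $\rho(\hat p,\hat q)\lesssim1$.

Therefore each vertex of $P^n$ has a bounded number of neighbours, and each cap of height $\delta_n$ contains a bounded number of vertices. If $P\subset C$ and $\delta(P,C)\le\delta_n$, then the caps of height $\delta_n$ in the directions of the facet normals of $P$ cover $\partial C$. Hence $m^t(P^n)\lesssim m^f(P)$, and (1) completes the proof. □

### 3.4 Applications to ER

If computed values are stored, ER needs at most one calculation per new facet. Thus $s(n)\le m^f(P^0)+\sum_{k<n}f^+(k)$. For $C\in\mathcal C^2$ and any $\gamma<1$, a tail of the ER sequence is an $H(\gamma,C)$-sequence (Kamenev 1994). Theorems 2 and 3 now give the following.

**Corollary 2** *Let $\{P^n\}$ be generated by ER. If $C$ has the engulfing property, then $m(P^n)+s(n)=O(n)$. If $C\in\mathcal C^2$, then*
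$$\limsup_{n\to\infty}\frac{\max\{m^f(P^n),s(n)\}}n\le2\binom{5^{d-1}}{\lfloor(d-1)/2\rfloor}.$$

Some assumption on the body is necessary for ER.

**Theorem 4** *Let $d\ge5$ and $\beta=d-2+\lfloor(d-1)^2/8\rfloor$. There is $C\in\mathcal C$ such that every run of ER starting from a polytope whose vertices are extreme points of $C$ satisfies*
$$\limsup_{n\to\infty}\frac{\ln m^f(P^n)}{\ln(1/\delta_n)}\ge\frac\beta2>\frac{d-1}2,\qquad\limsup_{n\to\infty}f(n)=\infty.$$

The next lemma is an explicit version of a known principle: two lexicographic liftings raise the neighbourliness of a point configuration by one, see Padrol (2013).

**Lemma 7** *Let $x_1,\dots,x_N$ be distinct points, let $j\ge1$, and put $t_l=M^l$ with $M$ large enough. For every index set $I=\{l_0<\dots<l_j\}$ there is a polynomial $q$ of degree $2j$, with positive leading coefficient, such that $|x_l-x_{l_0}|^2+q(t_l)$ is zero for $l\in I$ and positive for $l\notin I$.*

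*Proof* Let $G_0,\dots,G_j$ be the Lagrange basis polynomials for the nodes $t_{l_0},\dots,t_{l_j}$. Put
$$G(t)=\frac{(t-t_{l_0})(t-t_{l_1})}{t_{l_1}^2}\prod_{\nu=2}^j\Big(1-\frac t{t_{l_\nu}}\Big)^2,\qquad q=G-\sum_{\nu=1}^j|x_{l_\nu}-x_{l_0}|^2G_\nu.$$
The required equalities on $I$ hold.

Let $l\notin I$. For $M\ge2$, two distinct powers of $M$ differ by at least half the larger one. If $l<l_1$, this gives $|G(t_l)|\le1/M$ and $|G_\nu(t_l)|\le2^j/M$ for $\nu\ge1$, while $|x_l-x_{l_0}|^2>0$.

If $l>l_1$, put $\Pi=\prod_{\nu=1}^j\max\{1,t_l/t_{l_\nu}\}\ge M$. Then $G(t_l)\ge4^{-j}\Pi^2$ and $|G_\nu(t_l)|\le2^j\Pi$ for $\nu\ge1$. In both cases the required value is positive for large $M$. □

*Proof of Theorem 4* Let $j$ be an integer nearest to $(d-1)/4$, and put $k=d-2j$. Then
$$(k-1)(j+1)+2j-1=d-2+j(d-1-2j)=\beta.$$
Use coordinates $(x,z,\zeta)\in\mathbf R^k\times\mathbf R^{2j-1}\times\mathbf R$. For $i\ge1$, put $r_i=10^{-i}$ and $\eta_i=r_i^{\,i+1}$. Choose maximal $\eta_i$-separated sets $X_i$ in the sphere $|x|=r_i$ and $Z_i$ in the shell $2r_i\le|z|\le3r_i$. Then
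$$|X_i|\gtrsim(r_i/\eta_i)^{k-1},\qquad|Z_i|\gtrsim(r_i/\eta_i)^{2j-1}.$$
Lift $X_i\times Z_i$ to the paraboloid $\zeta=|x|^2+|z|^2$, and call the result *generation* $i$. The points with a common $z$ form a *cluster*. Add the origin as one more point, and assign to it the value $\eta=0$.

Consider a point over $(x_0,z_0)\in X_i\times Z_i$. On the paraboloid, the expressions
$$|x-x_0|^2+|z-z_0|^2\qquad\text{and}\qquad|x|^2+|z-z_0|^2-r_i^2$$
agree with affine functions $F$ and $H$, whose gradients have length at most $2$. The function $F$ vanishes at the point, and $H$ vanishes on its cluster. At any other point, of generation $i'$ say, $F\ge\max\{\eta_i,\eta_{i'}\}^2$. The same bound holds for $H$ outside the cluster.

We shall keep the origin fixed and move every point of each generation $i$ by less than $\eta_i^2/8$. Whatever these moves are, the following will hold.

- Each point of generation $i$ is at distance at least $\eta_i^2/4$ from the convex hull of all the other points.
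- All points outside a given cluster of generation $i$ lie in the compact set $W=B\cap\{H\ge\eta_i^2/2\}$.

For a given cluster, use $(x,z-z_0,H)$ as affine coordinates. Take the numbers $t_l$ of Lemma 7 for $X_i$. Move the point $(x_l,0,0)$ to
$$(x_l,\ \mu t_l,\dots,\mu t_l^{2j-1},\ \mu^2t_l^{2j}),$$
where $\mu>0$ is small. Given $I$ and its polynomial $q(t)=\sum q_\nu t^\nu$, consider the affine function
$$2r_i^2-2\langle x,x_{l_0}\rangle+q_0+\mu^{-1}\sum_{\nu=1}^{2j-1}q_\nu(z-z_0)_\nu+\mu^{-2}q_{2j}H.$$
It vanishes at the moved points indexed by $I$ and is positive on the rest of the cluster. For small $\mu$ it is positive on $W$, because the last term dominates. The $j+1$ points are affinely independent. So the existence of such a function, for each of the finitely many sets $I$, persists under small perturbations of this cluster.

Perturb the clusters one after another so that the coordinates of all points other than the origin are algebraically independent over $\mathbf Q$. The resulting set $S$, including the origin, is compact. Put $C=\operatorname{conv}S$. Any $j+1$ points of a cluster span a face of $C$.

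By algebraic independence, no $d+1$ points of $S$ lie in a hyperplane. Also, no hyperplane spanned by $d$ of them is parallel to the line through two others. The vertices of $P^0$ belong to $S$. By induction, the support point in each direction chosen by ER is unique and belongs to $S$. So all $P^n$ are simplicial.

For large $i$, let $n=n_i$ be the last index at which some point of generation $i$ is not a vertex of $P^n$. While such a point is missing, $\delta_n\ge\eta_i^2/4$, so this index exists. Exactly one point of the generation is missing at that time. Hence $P^n$ has at least
$$|Z_i|\binom{|X_i|-1}{j+1}\gtrsim(r_i/\eta_i)^\beta=\eta_i^{-\beta i/(i+1)}$$
faces of dimension $j$. Each facet contains only $\binom d{j+1}$ such faces. Since $\delta_{n_i}\ge\eta_i^2/4$ and $n_i\to\infty$, the first assertion follows.

Finally, the $n$ points $\hat p_k$ from the proof of Theorem 3 are sparse and have $w\gtrsim\delta_n$, with constants depending on the run. Apply Lemma 2 and the Cauchy–Schwarz inequality in each dyadic range of $w$. This gives $n=O(\delta_n^{-(d-1)/2})$. If $f(n)$ were bounded above, the same estimate would hold for $m^f(P^n)$, contrary to the first assertion. □

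## 4 Conclusions

A bounded number of new facets per iteration can be achieved for every convex body, together with the optimal worst-case order of the numbers of faces and support function calculations. The constants depend only on the dimension. Hausdorff methods add boundedly many facets on bodies with the engulfing property, and on $\mathcal C^2$ their asymptotic bound does not depend on the curvatures. For $d\ge5$, ER has no such guarantee on general bodies.

The vertices produced by the layered filling method are interior points, so they are feasible criterion vectors but not Pareto optimal ones. We do not claim that the method satisfies the Hausdorff condition. Its constants are large, and its practical performance has not been studied. Two questions are left open: whether Theorem 1 holds for some augmentation method, and whether ER has the optimal order of the number of facets for all bodies in dimension four.
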